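# Sharp Symmetrization of Combinatorial Processes and Asymptotically Sharp Decoupling in the Real Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $S=\sum_{i=1}^n\phi_{i\Pi(i)}$, where the $\phi_{ij}$ are independent integrable processes and $\Pi$ is an independent uniform permutation. Dümbgen (1998) bounded convex functionals of $S-\mathbb ES$ in terms of a symmetrized sum, with a constant between 6 and 8, and in terms of a sum of independent terms, with a constant tending to $18.98\ldots$. He conjectured that the second constant can be replaced by 1. We show that the optimal symmetrization constant is 2 for every $n\ge2$. For real entries, with the same convex function on both sides, the optimal decoupling constant converges to $1.4844\ldots$ as $n\to\infty$. If in addition every single column is asymptotically negligible, the factor $1+o(1)$ suffices for all convex functions simultaneously.

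**Keywords:** convex order, decoupling, permanent, random permutation, symmetrization

## 1 Introduction and statement of results

Write $[n]=\{1,\dots,n\}$, where $n\ge2$. The entries of $\Phi=(\phi_{ij})_{i,j\in[n]}$ are independent processes on a set $\mathcal T$ with finite means $\mu_{ij}$. Take a uniform permutation $\Pi$ of $[n]$, a uniform element $\widetilde\Pi$ of $[n]^n$ and a Rademacher sequence $\xi$, independent of each other and of $\Phi$. Put
$$S=\sum_i\phi_{i\Pi(i)},\qquad S^o=\sum_i\xi_i\phi_{i\Pi(i)},\qquad \widetilde S=\sum_i\phi_{i\widetilde\Pi(i)}.$$
Our test functions are $\Psi(x)=\sup_{t\in\mathcal T_o}\psi_t(x(t))$, with $\mathcal T_o\subset\mathcal T$ countable and $\psi_t:\mathbb R\to\,]-\infty,\infty]$ convex. Dümbgen (1998) proved that
$$\mathbb E\Psi(S-\mathbb ES)\le\mathbb E\Psi(\kappa S^o),\qquad \mathbb E\Psi(S-\mathbb ES)\le\mathbb E\Psi_{\rm s}(\gamma(\widetilde S-\mathbb ES)),$$
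where $\Psi_{\rm s}$ is the even part of $\Psi$, $6\le\kappa\le8$ and $\gamma\to12/(1-e^{-1})$. Guided by Hoeffding's (1963) comparison of sampling with and without replacement, he conjectured that $\gamma=1$ is admissible.

Better constants are available for exponential $\Psi$ and real entries. Zou, Xu, Ding and Han (2026, Lemma 3.1) randomize with Gaussian multipliers and the constant $2\sqrt3$. The permanent inequality of Bristiel and Caputo (2024) decouples Laplace transforms with a factor tending to 1. Barber (2024) and Lee and Kim (2026) give asymptotically sharp sub-Gaussian bounds for weighted sums of bounded exchangeable variables. These results do not cover general convex functions.

Our first result settles the symmetrization problem.

**Theorem 1.** *For every $n\ge2$,*
$$\mathbb E\Psi(S-\mathbb ES)\le\mathbb E\Psi(2S^o).$$
*For each $n$ the constant 2 is optimal, already for real entries. Among nonrandom $\Phi$, with $\mathcal T$ and $\Psi$ arbitrary, the optimal constant is*
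$$\kappa_n=\frac{2(n-1)}{n(1-2^{1-n})}.$$

By Jensen's inequality, the signs may be replaced by standard Gaussian multipliers with the constant $\sqrt{2\pi}<2\sqrt3$.

For decoupling we assume that the entries are real. Let $\gamma_n$ be the infimum of all $\gamma>0$ such that
$$\mathbb E\Psi(S-\mathbb ES)\le\mathbb E\Psi(\gamma(\widetilde S-\mathbb ES))\quad\text{for all convex }\Psi\text{ on }\mathbb R\tag{1}$$
holds for every real $n\times n$ matrix $\Phi$ as above. As in Hoeffding's inequality, the same function appears on both sides. For even $\Psi$ this is also Dümbgen's form. Let $N$ be a Poisson variable of mean 1, independent of the signs $\xi_1,\xi_2,\dots$, and define
$$\gamma_*=\frac1{\mathbb E|\xi_1+\dots+\xi_N|}=\frac e{I_0(1)+I_1(1)}=1.4844\ldots,$$
where $I_0,I_1$ are modified Bessel functions.

**Theorem 2.** *We have $\gamma_n>1$ for all $n\ge2$, and $\lim_{n\to\infty}\gamma_n=\gamma_*$. Both lower bounds hold already for $\Psi(x)=|x|$.*

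Thus the conjecture fails even asymptotically. For real entries, an influential column is the only possible cause of this asymptotic failure. Put $\bar\mu_i=n^{-1}\sum_j\mu_{ij}$ and
$$d_j=\frac1n\sum_i\mathbb E|\phi_{ij}-\bar\mu_i|,\qquad d(\Phi)=\max_jd_j.$$

**Theorem 3.** *For each $\gamma>1$ there is a $\delta>0$ such that (1) holds for every $n$ and every real $\Phi$ with $d(\Phi)\le\delta\,\mathbb E|\widetilde S-\mathbb ES|$.*

For linear rank statistics this gives a version of Hoeffding's comparison with arbitrary signed weights.

**Corollary 1.** *For each $\gamma>1$ there is a $\delta>0$ with the following property. If $b\in\mathbb R^n$ satisfies $\sum_jb_j=0$ and $\sqrt n\,\|b\|_\infty\le\delta\|b\|_1$, then for all $a\in\mathbb R^n$ and all convex $\Psi$,*
$$\mathbb E\Psi\Big(\sum_ia_ib_{\Pi(i)}\Big)\le\mathbb E\Psi\Big(\gamma\sum_ia_ib_{\widetilde\Pi(i)}\Big).$$

Centered Wilcoxon and normal scores satisfy the condition for large $n$. One cannot take $\gamma=1$, because for centered $a\ne0$ the variances of the two sums have ratio $n/(n-1)$. The proofs of Theorems 2 and 3 use compactness and give no rates.

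## 2 Proofs

**Proof of Theorem 1.** *First step: a coupling.* Let $D=\{i:\xi_i=-1\}$. With probability $\lambda$, let $\sigma$ be a uniformly chosen cyclic permutation of $D$, extended by the identity. Otherwise, and also when $\#D\le1$, let $\sigma$ be the identity. By symmetry,
$$\mathbb P(\sigma(i)=l\mid\xi_i=-1)=(1-h)1\{l=i\}+h/n,\qquad h:=2\lambda/\kappa_n.$$
Obtain $\Phi'$ from $\Phi$ by replacing the rows in $D$ with those of an independent copy. Given $(\xi,\sigma)$, the pair $(\Phi',\Pi\circ\sigma)$ has the law of $(\Phi,\Pi)$. Hence $S'=\sum_i\xi_i\phi'_{i\Pi(\sigma(i))}$ has the law of $S^o$, and
$$2\,\mathbb E(S'\mid\Phi,\Pi)=S-(1-h)\sum_i\mu_{i\Pi(i)}-h\,\mathbb ES.$$
Since $2^{1-n}\le1/n$, we may choose $\lambda=\kappa_n/2\le1$. The right side is then $S-\mathbb ES$. For nonrandom $\Phi$ we choose $\lambda=1$ and obtain $\kappa_n\mathbb E(S'\mid\Pi)=S-\mathbb ES$. Jensen's inequality gives both bounds.

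*Second step: optimality.* Let the first row consist of Bernoulli variables of mean $u$, and let the other rows vanish. Then $\mathbb E|S-\mathbb ES|/\mathbb E|S^o|=2(1-u)$, which tends to 2 as $u\to0$.

For the nonrandom case, let $\mathcal T$ be the set of permutations of $[n]$, and take $\phi_{ij}(t)=1\{t(i)=j\}$ and $\Psi(x)=\max_tx(t)$. Then $\Psi(S-\mathbb ES)=n-1$ and $\Psi(S^o)=n-\#D-1\{\#D=1\}$. The latter has mean $n/2-n2^{-n}=(n-1)/\kappa_n$. $\Box$

From now on the entries are real. Subtracting $\bar\mu_i$ from row $i$, we assume that the independent variables $X_i=\phi_{i\widetilde\Pi(i)}$ are centered.

For integrable $X$ and $0<u<1$, set
$$T_u(X)=\min_t\{ut+\mathbb E(X-t)_+\}=\max\{\mathbb E(Xg):0\le g\le1,\ \mathbb Eg=u\},$$
where $g$ may be randomized. The minimum is attained at a $(1-u)$-quantile. For centered $X,Y$, the convex order $X\le_{\rm cx}Y$ is equivalent to $T_u(X)\le T_u(Y)$ for all $u$, and it is preserved by independent sums (Shaked and Shanthikumar 2007, Section 3.A). For centered $X$ we also have $T_{1-u}(X)=T_u(-X)$, and concavity in $u$ gives $T_u(X)\ge u\,\mathbb EX_+$ for $u\le1/2$.

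The Marcinkiewicz–Zygmund inequality states that $\mathbb E(\sum_iX_i^2)^{1/2}\le C_0\mathbb E|\widetilde S|$ with an absolute constant $C_0$. Since
$$\Big(\sum_iX_i^2\Big)^{1/2}\ge\sum_i\frac{X_i^2}{|X_i|+(\sum_{l\ne i}X_l^2)^{1/2}},$$
independence and Jensen's inequality yield, with $\ell(x)=\min(x^2,|x|)$,
$$\mathbb E|\widetilde S|\le3\quad\Longrightarrow\quad\sum_i\mathbb E\ell(X_i)\le3C_0(1+3C_0).\tag{2}$$

Finally, Bristiel and Caputo (2024, Corollary 1.14) proved that for $z_{ij}\ge0$,
$$\mathbb E\prod_iz_{i\Pi(i)}\le\prod_i\Big(\frac1n\sum_jz_{ij}^p\Big)^{1/p},\qquad p=\frac{n\log n}{\log n!}.\tag{3}$$
Here $1<p\le2$, $p\to1$ and $n^{-1/p}\le e/n$.

We first treat a single column. Reductions to two-point laws are customary for such questions; see Zhang (2026). The series at the end of the proof is a classical identity for binomial mean deviations; cf. Diaconis and Zabell (1991).

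**Lemma 1.** *Let $Y$ be integrable, and let $Y^*$ be the sum of $N$ independent copies of $Y$, where $N$ is an independent Poisson variable of mean 1. Then $Y-\mathbb EY\le_{\rm cx}\gamma_*(Y^*-\mathbb EY)$.*

**Proof.** It suffices to compare $T_u$ for $u\le1/2$. Put $v=u(1-u)$. Take a possibly randomized event of probability $u$ on which $Y$ is largest, and let $y_1\ge y_2$ be the conditional means of $Y$ on this event and its complement. Then $T_u(Y-\mathbb EY)=v(y_1-y_2)$. Let $N_1,N_2$ count the summands of $Y^*$ of the two types, and consider
$$g=1\{N_1>N_2\}+\alpha1\{N_1=N_2>0\}+\alpha_01\{N=0\}.$$
For $k\ge1$ put $\Delta_k=\mathbb E(g\mid N=k)-u$. If $\alpha\in[0,1]$, then
$$\Delta_1=0,\qquad\Delta_2=(2\alpha-1)v,\qquad\Delta_3=-(1-2u)v,$$
and Markov's inequality gives $|\Delta_k|\le u\le2v$ for all $k$.

Now $e\,\mathbb E((g-u)N)=\sum_{k\ge1}\Delta_k/(k-1)!$. The terms with $k\ge4$ contribute at most $2v(e-5/2)<v/2$ in absolute value. So the sum is negative for $\alpha=0$ and positive for $\alpha=1$, and we choose $\alpha$ to make it vanish. We then put $\alpha_0=u-\sum_{k\ge2}\Delta_k/k!\in[0,2u]$. This gives $0\le g\le1$, $\mathbb Eg=u$ and $\operatorname{Cov}(g,N)=0$. Consequently
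$$T_u(Y^*-\mathbb EY)\ge(y_1-y_2)\operatorname{Cov}(g,N_1),$$
$$2\operatorname{Cov}(g,N_1)=\mathbb E(N_1-N_2)_+-u(2u-1)=2v-\mathbb E\min(N_1,N_2).$$

Given $N=k$, view $N_1-N_2$ as the endpoint of a $\pm1$ walk. By the ballot theorem, $2\min(N_1,N_2)/k$ is the conditional probability of a return to zero, given that endpoint. Hence
$$\mathbb E(\min(N_1,N_2)\mid N=k)=\frac k2\sum_{1\le l\le k/2}a_lv^l,$$
where $a_l$ counts first-return paths of length $2l$. Thus $\operatorname{Cov}(g,N_1)/v$ is smallest at $u=1/2$. There it equals $1-2\mathbb E\min(N_1,N_2)=\mathbb E|N_1-N_2|=1/\gamma_*$. $\Box$

The next lemma controls characteristic functions. Part (a) uses an identity of Roos (2016, Corollary 3.2). Expansions of permanents over pairs of partitions, as in part (b), appear in McCullagh (2012).

**Lemma 2.** *Let $x_{ij}\in\mathbb C$ satisfy $|1+x_{ij}|\le1$. Denote the row and column means by $r_i$ and $c_j$, and put*
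$$f=\mathbb E\prod_i(1+x_{i\Pi(i)}),\qquad\widetilde f=\prod_i(1+r_i),\qquad H(c)=\prod_j(1+c_j)e^{-c_j}.$$
**(a)** $|f-\widetilde f|\le\sum_j\big(n^{-1}\sum_i|x_{ij}|\big)^2$.

**(b)** *If $n\to\infty$ and $\sum_i|r_i|=O(1)$, then $f=\widetilde fH(c)+o(1)$.*

**Proof.** (a) Let $G_k=\prod_{i<k}(1+x_{i\Pi(i)})$. Then
$$\mathbb EG_{k+1}-(1+r_k)\mathbb EG_k=\frac1n\sum_l\mathbb E\big((x_{k\Pi(k)}-x_{k\Pi(l)})G_k\big).$$
Interchange $\Pi(k)$ and $\Pi(l)$. This shows that the terms with $l\ge k$ vanish and that the others are at most $\frac12\mathbb E|x_{k\Pi(k)}-x_{k\Pi(l)}||x_{l\Pi(k)}-x_{l\Pi(l)}|$ in modulus. Telescoping gives
$$|f-\widetilde f|\le\frac1{4n^2(n-1)}\sum_{j\ne j'}\Big(\sum_i|x_{ij}-x_{ij'}|\Big)^2,$$
which implies (a).

(b) Since $|x_{ij}|^2\le-2\operatorname{Re}x_{ij}$,
$$\|c\|_2^2\le\frac1n\sum_{i,j}|x_{ij}|^2\le2\sum_i|r_i|.\tag{4}$$
In particular, the Frobenius norm of $(x_{ij}/n)$ tends to zero. Put
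$$P(z)=\mathbb E\prod_i(1+zx_{i\Pi(i)}),\qquad Q(z)=H(zc)\prod_i(1+zr_i).$$
These entire functions are uniformly bounded on $|z|\le2$. This follows from (3) with $p$ increased to 2, from (4), and from $|H(c)|\le\exp(\|c\|_2^2/2)$. By Cauchy's estimates it suffices to show that each Taylor coefficient of $P-Q$ tends to zero.

The $k$th coefficient of $P$ is $m_kn^k(n-k)!/n!$, where $k!\,m_k$ is the sum of $\prod_{l\le k}(x_{i_lj_l}/n)$ over distinct $i_1,\dots,i_k$ and distinct $j_1,\dots,j_k$. Möbius inversion writes $k!\,m_k$ as a sum over pairs of partitions of $[k]$. In each term the row and column indices are constant on the respective blocks and otherwise unrestricted, and a block of size $b$ has weight $(-1)^{b-1}(b-1)!$. Regard such a pair as a bipartite multigraph whose vertices are the blocks and whose edges are $1,\dots,k$. The terms factor over components. By the exponential formula, $k!$ times the $k$th coefficient of the formal series $\log\sum_km_kz^k$ is the sum of the connected terms.

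Suppose that a connected graph has an edge whose endpoints both have degree at least two. Summing out the vertices of degree one produces factors $r_i$ or $c_j$. Every remaining index then occurs in at least two factors. Repeated use of the Cauchy–Schwarz inequality bounds the sum by the product of the Euclidean norms of all factors. One of them is $(x_{ij}/n)$ and the others are bounded, so the term is $o(1)$.

Only stars remain. Thus the first logarithmic coefficient is $\sum_ir_i$, and for $k\ge2$ the $k$th is
$$\frac{(-1)^{k-1}}k\Big(\sum_ir_i^k+\sum_jc_j^k\Big)+o(1).$$
These coefficients are bounded and agree, up to $o(1)$, with those of $\log Q$. $\Box$

The following two propositions concern sequences of matrices with $n\to\infty$. The first handles the centre of the distribution, the second its tails.

**Proposition 1.** *If $\mathbb E|\widetilde S|\le3$, then uniformly in $t\in\mathbb R$,*
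$$\mathbb E(S-t)_+\le\mathbb E(\gamma_*\widetilde S-t)_++o(1).$$
*If also $d(\Phi)\to0$, then $\gamma_*$ may be replaced by 1.*

**Proof.** Write $f_X$ for the characteristic function of $X$. The formula $|x|=\frac2\pi\int_0^\infty(1-\cos sx)s^{-2}ds$ shows that for centered $X,Y$,
$$\sup_t|\mathbb E(X-t)_+-\mathbb E(Y-t)_+|\le\frac1\pi\int_0^\infty\frac{|f_X(s)-f_Y(s)|}{s^2}\,ds.\tag{5}$$
The integral tends to zero if $f_X-f_Y\to0$ pointwise and $f_X-f_Y=O(s^2)$ on $[0,1]$, uniformly in $n$.

Put $w_i=\mathbb E\ell(X_i)$ and $v_j=n^{-1}\sum_i\mathbb E\ell(\phi_{ij})$. By (2), $\sum_jv_j=\sum_iw_i=O(1)$. Since $d_j\le\sqrt{v_j}+v_j$, also $\sum_jd_j^2=O(1)$. Apply Lemma 2 to $x_{ij}=\mathbb Ee^{\mathrm is\phi_{ij}}-1$. Here $|x_{ij}|\le s\mathbb E|\phi_{ij}|$, and centering gives $|r_i|\le2\max(s,s^2)w_i$. Therefore
$$f_S-f_{\widetilde S}=O(s^2),\qquad f_S=f_{\widetilde S}H(c)+o(1)\quad\text{for fixed }s.\tag{6}$$

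Let $R=\{i:w_i>n^{-1/2}\}$, so that $\#R=O(\sqrt n)$. Let $Y_j$ have the law of $\phi_{Ij}1\{I\notin R\}$, where $I$ is uniform on $[n]$. Then $\sum_j\mathbb EY_j=0$. With all summands independent, define
$$U=\sum_{i\in R}X_i+\sum_jY_j,\qquad U^*=\sum_{i\in R}X_i+\sum_jY_j^*.$$
Lemma 1 yields $U\le_{\rm cx}\gamma_*U^*$. With $c_j'=n^{-1}\sum_{i\notin R}x_{ij}$,
$$f_{U^*}=\prod_{i\in R}(1+r_i)\prod_{i\notin R}e^{r_i},\qquad f_U=f_{U^*}H(c').$$
Since $|e^z-1-z|\le|z|^2$ for $\operatorname{Re}z\le0$,
$$|f_{\widetilde S}-f_{U^*}|\le\sum_{i\notin R}|r_i|^2=O\big(n^{-1/2}\max(s^2,s^4)\big),\qquad|f_U-f_{U^*}|\le\|c'\|_2^2=O(s^2).$$
For fixed $s$, (4) gives $\|c-c'\|_2^2=O(\#R/n)\to0$. By Cauchy's estimate, $H$ is Lipschitz on Euclidean balls, uniformly in $n$. Together with (6), this shows that (5) tends to zero for the pairs $(S,U)$ and $(\widetilde S,U^*)$. The first assertion follows.

Now let $d(\Phi)\to0$, and put $m_j=n^{-1}\sum_i\mu_{ij}$. For fixed $s$ we have $|m_j|\le d_j$, $|c_j|\le sd_j$ and $c_j-\mathrm ism_j=O(v_j)$. Hence
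$$H(c)=\exp\Big(-\tfrac12\sum_jc_j^2+o(1)\Big)=\exp\Big(\tfrac{s^2}2\sum_jm_j^2+o(1)\Big).$$
Let $G$ be an independent centered Gaussian variable with variance $\sum_jm_j^2$. By (6), the bound (5) tends to zero for $(S+G,\widetilde S)$. Since $S\le_{\rm cx}S+G$, the second assertion follows. $\Box$

**Proposition 2.** *Suppose that $u\to0$ and that $\widetilde S$ is nondegenerate. Then*
$$\limsup\frac{T_u(S)}{T_u(\widetilde S)}\le\frac1{0.68}<\gamma_*.$$
*If $d(\Phi)=o(\mathbb E|\widetilde S|)$, then the limit superior is at most 1.*

**Proof.** Scale so that $T_u(\widetilde S)=u$. Let $t$ be a $(1-u)$-quantile of $\widetilde S$, and put $F(x)=(x-t)_+$. From $(-t)_+\le\mathbb EF(\widetilde S)=u(1-t)$ we get, for large $n$,
$$-2u\le t\le1,\qquad\mathbb EF(\widetilde S)\le2u,\qquad\mathbb E|\widetilde S|\le3.$$
Take $c=0.68$ for the first assertion, and any $c\in[1/2,1[$ for the second. Fix $\varepsilon\in\,]0,1[$. We shall prove that
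$$\mathbb EF(cS-C\varepsilon)\le(1+o(1))\,\mathbb EF(\widetilde S),\tag{7}$$
with $C$ depending only on $c$. This suffices, because it gives $cT_u(S)\le u(1+C\varepsilon+o(1))$. We may pass to subsequences. All estimates below hold for large $n$, uniformly in the index sets involved.

*First step: shifting the rows.* Assume that $\widetilde S$ converges in law, and let $\beta$ be the right endpoint of the support of the limit. Since $\mathbb P(\widetilde S>t)\to0$, we have $\beta\le\liminf t\le1$.

Let $B_i$ be the event that $|X_1+\dots+X_l|\le6$ for all $l<i$. Doob's inequality gives $\mathbb P(B_i)\ge1/2$, and the events $B_i\cap\{X_i>12\}$ are disjoint. Hence
$$2u\ge\sum_i\mathbb E(\widetilde S-1;\,B_i,\,X_i>12)\ge\frac12\sum_i\mathbb E(X_i-12)_+.$$
Thus $\hat X_i=\min(X_i,12)$ satisfies $\mathbb E\hat X_i\le0$ and $\sum_i|\mathbb E\hat X_i|\to0$.

For fixed $\theta>0$ we have $\mathbb Ee^{\theta\hat X_i}\le1+C_\theta\mathbb E\ell(X_i)$. By (2), every exponential moment of $\sum_i\hat X_i$ of positive order stays bounded. Uniform integrability and $\sum_i\hat X_i\le\widetilde S$ show that
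$$q_i:=\theta^{-1}\log\mathbb Ee^{\theta\hat X_i}\quad\text{satisfy}\quad q:=\sum_iq_i\le\beta+o(1).$$
By a diagonal argument this remains true for some sequence $\theta\to\infty$, which we now fix. Since $q_i\ge\mathbb E\hat X_i$, every subsum of the $q_i$ lies between $-o(1)$ and $q+o(1)$. In particular, its modulus is at most 2.

Put $\zeta_{ij}=\phi_{ij}-q_i$, $X_i'=X_i-q_i$ and $\eta_i=\mathbb P(X_i'>\varepsilon)$. With $h(y)=e^y-1-y\ge0$,
$$\sum_i\mathbb Eh(\theta(\hat X_i-q_i))=\theta\Big(q-\sum_i\mathbb E\hat X_i\Big)\le2\theta.$$
As $h(y)/y$ increases to infinity on $]0,\infty[$, it follows that
$$\sum_i\mathbb E(X_i';\,X_i'>\varepsilon)\to0,\qquad\eta:=\sum_i\eta_i\to0.\tag{8}$$

Let $W_i=X_i'$ if $X_i'\le\varepsilon$, and $W_i=-\infty$ otherwise. Write $W_L=\sum_{i\in L}W_i$. Then $\mathbb Ee^{\theta W_L}\le1$. Since $q\le\beta+o(1)$, there is an $\alpha>0$, independent of $n$, such that
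$$\mathbb P(W_L\ge-3\varepsilon)\ge\mathbb P(\widetilde S\ge q-2\varepsilon)-\eta-\mathbb P(W_{L^c}>\varepsilon)\ge\alpha\tag{9}$$
for all $L\subset[n]$. Moreover, $\mathbb EF(\widetilde S)=\sum_{I\subset[n]}F_I$, where
$$F_I=\mathbb E\Big(F\Big(q+\sum_{i\in I}X_i'+W_{I^c}\Big);\ X_i'>\varepsilon\text{ for all }i\in I\Big).$$

*Second step: a converse to Chernoff's bound.* Put $\Lambda_L(\lambda)=\log\mathbb E(e^{\lambda W_L};W_L>-\infty)$ for $\lambda\ge0$. Let $\nu=(1-c)/4$ and $x_0=28\varepsilon/\nu^2$. We claim that, uniformly in $x\ge x_0$,
$$\inf_{\lambda>0}e^{(\Lambda_L(\lambda)-\lambda x)/p}\le o(1)\,\mathbb P(W_L\ge cx).\tag{10}$$
By (9), $\Lambda_L(\lambda)\ge-4\varepsilon\lambda$ for $\lambda\ge\theta/4$. Since $\Lambda_L$ is convex and nonpositive at $0$ and $\theta$, we obtain
$$\Lambda_L'\ge-4\varepsilon\ \text{ on }[\theta/4,\infty[,\qquad\Lambda_L'(\theta/2)\le4\varepsilon.$$

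Let $\lambda\ge\theta/2$ and $\lambda-1/(5\varepsilon)\le\lambda'\le\lambda$. Consider the exponentially tilted laws of $W_i$ with parameters $\lambda'$ and $\lambda$. The density of the first with respect to the second is at least $e^{-5\varepsilon(\lambda-\lambda')}\ge1/e$. Comparing variances and summing over $i\in L$ gives $\Lambda_L''(\lambda)\le e\Lambda_L''(\lambda')$. Integration over $\lambda'$ yields
$$\Lambda_L''(\lambda)\le14\varepsilon(\Lambda_L'(\lambda)+4\varepsilon).$$

If $\Lambda_L'$ never reaches $(c+\nu)x$, the infimum in (10) is zero. Otherwise choose $\lambda>\theta/2$ with $\Lambda_L'(\lambda)=(c+\nu)x$. The tilted variance of $W_L$ is at most $14\varepsilon x\le(\nu x)^2/2$. Chebyshev's inequality under the tilted law gives
$$\mathbb P(W_L\ge cx)\ge\tfrac12e^{\Lambda_L(\lambda)-(c+2\nu)\lambda x}.$$
Once $1/p\ge c+3\nu$, the infimum in (10) divided by this probability is at most $2e^{4\varepsilon\lambda-\nu\lambda x}\le2e^{-\nu\theta x_0/4}$. This proves (10).

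*Third step: discarding some large entries.* Define
$$K=\{i:\zeta_{i\Pi(i)}>\varepsilon\},\qquad k=\#K,\qquad A=\sum_{i\in K}\zeta_{i\Pi(i)},\qquad W=\sum_{i\notin K}\zeta_{i\Pi(i)},$$
so that $S=q+A+W$. Let $k_0=\lceil1/(1-c)\rceil$. Put $D=\emptyset$ if $k=0$, or if $k<k_0$ and $W\ge x_0$. Otherwise let $D$ consist of the $\max(1,\lfloor k/k_0\rfloor)$ indices in $K$ with the smallest values $\zeta_{i\Pi(i)}$, ties being broken by index. Set
$$V=cW1\{W\ge x_0\}-3\varepsilon,\qquad Z=q+\sum_{i\in K\setminus D}\zeta_{i\Pi(i)}+V.$$
We show that
$$\mathbb EF(Z)=o(\mathbb EF(\widetilde S)).\tag{11}$$

Fix $I\subset L\subset[n]$ and a Borel function $G\ge0$ on $\mathbb R^L$. Write $G_\Pi=G((\zeta_{i\Pi(i)})_{i\in L})$ and $\widetilde G=\mathbb E(G((X_i')_{i\in L});\,X_i'>\varepsilon\text{ for all }i\in L)$. Then for $\lambda\ge0$,
$$\mathbb E(G_\Pi e^{\lambda W/p};\,K=L)\le e^{\#L}\,\widetilde G\,e^{\Lambda_{L^c}(\lambda)/p}.\tag{12}$$
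To see this, sum over the possible restrictions of $\Pi$ to $L$. For each of them apply (3), with the corresponding unit vectors as the rows in $L$ and with $z_{ij}=\mathbb E(e^{\lambda\zeta_{ij}/p};\zeta_{ij}\le\varepsilon)$ in the other rows. Then use $n^{-1/p}\le e/n$ and $z_{ij}^p\le\mathbb E(e^{\lambda\zeta_{ij}};\zeta_{ij}\le\varepsilon)$.

By (9), $\mathbb P(W_{L^c}\ge cx)\le\alpha^{-1}\mathbb P(W_{I^c}\ge cx-3\varepsilon)$. Apply (12) and (10) with $x=\max(x_0,(y+3\varepsilon)/c)$. This gives, uniformly in $y\in\mathbb R$,
$$\mathbb E(G_\Pi;\,K=L,\,W\ge x_0,\,V\ge y)\le o(1)\,e^{\#L}\,\widetilde G\,\mathbb P(W_{I^c}\ge y).$$
Without the restriction $W\ge x_0$, the same bound holds with $\alpha^{-1}$ in place of $o(1)$. Indeed, the restriction is automatic for $y>-3\varepsilon$. For $y\le-3\varepsilon$, use (9) and (12) with $\lambda=0$.

Now take $G=1\{q+\sum_{i\in I}x_i+y>t\}$ and integrate over $y$. We obtain
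$$\mathbb E(F(Z);\,K=L,\,D=L\setminus I)\le\alpha^{-1}e^{\#L}F_I\prod_{i\in L\setminus I}\eta_i,$$
with an additional factor $o(1)$ on $\{W\ge x_0\}$. If $D\ne\emptyset$, then $k\le2k_0\#D$. These cases therefore contribute at most $\alpha^{-1}(\exp(e^{2k_0}\eta)-1)\sum_IF_I$. The cases with $D=\emptyset$ and $W\ge x_0$ contribute $o(1)e^{k_0}\sum_IF_I$. In the remaining case $Z=q-3\varepsilon\le t$. This proves (11).

Outside the event
$$\mathcal C=\{1\le k<k_0,\ W<x_0\}$$
we have $Z\ge cS-x_0-4\varepsilon$. So it remains to prove (7) with the left side restricted to $\mathcal C$. For $\#I<k_0$, the law of $\Pi|_I$ has density at most $1+o(1)$ with respect to that of $\widetilde\Pi|_I$. We use this in both remaining steps.

*Fourth step: the event $\mathcal C$ for $c=0.68$.* Here $k_0=4$. For each $I$ with $k=\#I\in\{1,2,3\}$ we construct a random map $\sigma:I^c\to[n]$, independent of $(\Phi,\Pi)$. The construction adapts Dümbgen's selection of one row for each occupied column.

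Let $\omega:I^c\to[n]$ be uniform. Among the permutations fixing $I$ pointwise, choose $\pi$ uniformly from those that agree with $\omega$ at the largest possible number of points. Put $\sigma=\pi^{-1}\circ\omega$. Invariance under relabelling the values in $I^c$ shows that $\pi$ is uniform on this group and independent of $\sigma$. Consequently $\Pi\circ\sigma$ is uniform on $[n]^{I^c}$ and independent of $\Pi|_I$.

The map $\sigma$ has $\#(\omega(I^c)\setminus I)=n(1-e^{-1}+o_P(1))$ fixed points. The number $M$ of indices with $\sigma(i)\in I$ is binomial with parameters $n-k$ and $k/n$. Let $B$ be the event that $M=0$, or that $M=1$ and an independent trial with success probability $(e-1)/2$ succeeds. Then
$$\mathbb P(B)\to b_k:=e^{-k}\big(1+k(e-1)/2\big).$$
By symmetry, $\mathbb P(B,\sigma(i)=l)$ takes three values: $a$ for $l=i$, $a'/n$ for $l\in I^c\setminus\{i\}$, and $a''/n$ for $l\in I$. Counting gives
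$$a\to b_k(1-e^{-1}),\qquad a'\to b_k/e,\qquad a''\to e^{-k}(e-1)/2.$$
Since $b_1=0.683\ldots$, $b_2=0.367\ldots$ and $b_3=0.178\ldots$, eventually
$$1-\frac{1-\mathbb P(B)}k\ge c,\qquad a\le c,\qquad a',a''\le1-c.\tag{13}$$

Let $\zeta_{ij}^\flat=\zeta_{ij}$ if $\zeta_{ij}\le\varepsilon$, and $\zeta_{ij}^\flat=-20$ otherwise. Define $X_i^\flat$ from $X_i'$ in the same way. On $\mathcal C\cap\{K=I\}$ put
$$Z'=q+A+\sum_{i\notin I}\zeta^\flat_{i\Pi(\sigma(i))}.$$
Since $\mathbb E|X_i'|\le5$, we have $\mathbb P(-20\le X_i'\le\varepsilon)\ge1/2$. Hence $\mathbb Eg(X_i^\flat)\le(1+2\eta_i)\mathbb Eg(W_i)$ for every nondecreasing $g\ge0$ with $g(-\infty)=0$. Enlarge $\mathcal C\cap\{K=I\}$ to $\{K\supset I\}$, use the law of $\Pi\circ\sigma$, and sum over $I$. This gives
$$\mathbb E(F(Z');\,\mathcal C)\le(1+o(1))e^{2\eta}\sum_IF_I.\tag{14}$$

Let $\mathbb E_o$ denote expectation given $\Pi$ and $(\zeta_{i\Pi(i)})_i$. Put $m_{ij}=\mathbb E\zeta_{ij}^\flat/n\le\varepsilon/n$. Let $m'$ and $m''$ be the sums of the $m_{ij}$ over $I^c\times\Pi(I^c)$ and $I^c\times\Pi(I)$, respectively. Then $m''\le3\varepsilon$, and (8) gives $m'+m''\ge-q-o(1)$. Also $n^{-1}\sum_j\mathbb Ee^{\theta\zeta_{ij}^\flat}\le1$, so the inequality $x\le(e^{\theta x}-1)/\theta$ gives $m'\le3/\theta$. On $\mathcal C\cap\{K=I\}$, (13) now yields
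$$\begin{aligned}\mathbb E_o\Big(1_B\sum_{i\notin I}\zeta^\flat_{i\Pi(\sigma(i))}\Big)&=aW+a'\Big(m'-\sum_{i\notin I}m_{i\Pi(i)}\Big)+a''m''\\&\ge cW-(1-c)q-x_0-5\varepsilon.\end{aligned}$$
On this event $Z\ge q+(1-1/k)A-3\varepsilon$. Using (13) once more,
$$\mathbb E_o(1_BZ'+1_{B^c}Z)\ge cS-x_0-8\varepsilon.$$
Jensen's inequality, (11) and (14) prove (7) for $c=0.68$.

*Fifth step: the event $\mathcal C$ for negligible columns.* Now $d(\Phi)\to0$. Fix $I$ with $1\le k=\#I<k_0$. Condition on $\Pi|_I$ and on values $\zeta_{i\Pi(i)}>\varepsilon$, $i\in I$. Put $J=\Pi(I)$ and $y=q+\sum_{i\in I}\zeta_{i\Pi(i)}-t$. Since $t\ge-2u$, on $\mathcal C\cap\{K=I\}$ we have
$$F(cS-x_0-4\varepsilon)\le F(S-x_0-4\varepsilon)\le1\{y>4\varepsilon\}\Big(y+\sum_{i\notin I}\zeta_{i\Pi(i)}\Big)_+.$$

The conditioned permutation can be obtained from a uniform permutation $\Pi_0$ as follows. Impose the prescribed values on $I$, and reassign the rows $i\notin I$ with $\Pi_0(i)\in J$ by a uniform bijection onto $\Pi_0(I)\setminus J$. A given row $i\notin I$ leaves a given column of $J$ with probability $1/n$. It is moved to a given column outside $J$ with probability $k/(n(n-k))$. Hence the sum over $I^c$ changes by at most $2k\,d(\Phi)$ in $L^1$.

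Apply Proposition 1 to $\Phi$ with the rows in $I$ set to zero. The error is uniform in $I$, since the proposition holds for every sequence. For $y>4\varepsilon$, the conditional expectation of the positive part above is therefore at most
$$\mathbb E\Big(y+\sum_{i\notin I}X_i'\Big)_++o(1)\le\mathbb E(y+W_{I^c})_++o(1)(1+y).$$
The last inequality uses (8), independence and the bound $\mathbb E|\sum_{i\in L}X_i'|\le5$ for all $L$. By (9), $\mathbb E(y+W_{I^c})_+\ge\alpha y/4$. So the right side is $(1+o(1))\mathbb E(y+W_{I^c})_+$, uniformly in $y>4\varepsilon$. Integrating gives at most $(1+o(1))F_I$, and summing over $I$ proves (7). $\Box$

**Proof of Theorems 2 and 3.** For the lower bounds, fill the first column with independent signs and the other columns with zeros. Then $|S|=1$, while $\widetilde S$ is a sum of a $\mathrm{Bin}(n,1/n)$ number of signs. Thus $\mathbb E|\widetilde S|<1$ and $\mathbb E|\widetilde S|\to1/\gamma_*$.

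For the upper bounds, let $\bar\gamma=\gamma_*$ in Theorem 2 and $\bar\gamma=1$ in Theorem 3. If the assertion fails, there are a number $\gamma>\bar\gamma$ and a sequence of matrices and levels $u$ with
$$T_u(S)>\gamma\,T_u(\widetilde S).$$
Here $\widetilde S$ is nondegenerate, since otherwise all entries vanish. In Theorem 2 we may take $n\to\infty$. In Theorem 3 we have $d(\Phi)=o(\mathbb E|\widetilde S|)$, which forces $n\to\infty$ because $\mathbb E|\widetilde S|\le n\,d(\Phi)$. Changing the sign of $\Phi$ if necessary, assume that $u\le1/2$.

By Proposition 2, $u$ stays away from zero. Scale so that $\mathbb E|\widetilde S|=2$, whence $T_u(\widetilde S)\ge u$. Proposition 1 gives $T_u(S)\le\bar\gamma\,T_u(\widetilde S)+o(1)$, a contradiction. $\Box$

**Proof of Corollary 1.** For $\phi_{ij}=a_ib_j$ we have $d(\Phi)\le\|a\|_2\|b\|_\infty/\sqrt n$, and
$$C_0\,\mathbb E|\widetilde S|\ge\mathbb E\Big(\sum_iX_i^2\Big)^{1/2}\ge\Big(\sum_i(\mathbb E|X_i|)^2\Big)^{1/2}=\frac{\|a\|_2\|b\|_1}n.$$
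Hence $d(\Phi)\le C_0\delta\,\mathbb E|\widetilde S|$, and Theorem 3 applies. $\Box$
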